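\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xs}{x^\star}
\newcommand{\xt}{\tilde x}
\newcommand{\Ot}{\tilde O}
\newcommand{\rsum}{\rho_{\mathrm{sum}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Decentralized Stochastic Optimization with\\ Self-Tuning Edge Weights}
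\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized convex optimization in which each of $V$ agents holds a smooth finite-sum loss and a private regularizer or constraint. The speed of known methods depends on weights placed on the edges, either a mixing matrix or a set of penalties, and good weights are computed from global information. This paper shows that the edges can find them on their own. In a primal-dual method, each edge raises its penalty to the norm of its multiplier divided by $4R$, where $R$ bounds the initial distance to a solution. After $T$ rounds, the disagreement across every edge of every graph is $\Ot(R/T)$, and the optimality gap is within a logarithmic factor of the bound for the best penalties chosen in hindsight. Any fixed choice of penalties is slower by a factor $\tilde\Omega(\sqrt V)$ on some instance. For Lipschitz regularizers, an accelerated variance-reduced variant attains, up to logarithms, the communication rate of Chebyshev acceleration with the best mixing matrix of the graph. It uses no mixing matrix, no node identifiers, and no global parameter of the network. All guarantees persist when an adversary controls the links outside an unknown connected subgraph.
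\end{abstract}

\section{Introduction}
Decentralized learning is attractive because devices can cooperate without anyone organizing them. The fastest decentralized algorithms, however, do need an organizer before they start. Someone has to inspect the network, put a weight on every link, and announce a spectral gap.

We consider $V$ nodes on a connected undirected graph $\G$ that seek to solve
\begin{equation}\label{prob}
\min_{x\in\Rn} F(x):=\sum_{i=1}^V F_i(x),\qquad F_i=f_i+h_i,\qquad f_i=\frac1K\sum_{k=1}^K f_i^k .
\end{equation}
The smooth convex losses $f_i^k$ and the convex regularizer $h_i$, which may encode constraints, are known only to node $i$.

\begin{table}[ht]
\centering\small
\caption{Ways of choosing edge weights. The references are representative.}\label{classes}
\begin{tabular}{|l|c|c|c|}
\hline
Approach & Weights & Global network & Guarantee matches\\
 & adapt & information & the best weights\\ \hline
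Offline design \cite{bdx,sbxd,ghadimi} & No & Needed & Yes\\ \hline
Chebyshev acceleration \cite{scaman17,scaman18,ksr,llf} & No & Needed & Only if they are supplied\\ \hline
Adaptive step sizes \cite{cks1,cks2} & No & Not needed & No\\ \hline
Primal-dual, fixed penalty \cite{rk,pdmm} & No & Not needed & No\\ \hline
Adaptive ADMM \cite{hyw,song,xu} & Yes & Not needed & Not known\\ \hline
This work & Yes & Not needed & Yes, up to logarithms\\ \hline
\end{tabular}
\end{table}

Most algorithms for \eqref{prob} use a mixing matrix. If its spectral gap $\gamma$ is known, Chebyshev acceleration gives communication complexities proportional to $\gamma^{-1/2}$, which is optimal on path-like graphs \cite{scaman17,scaman18,ksr,llf}. The gap depends heavily on the weights. On two equal cliques joined by a perfect matching, Metropolis weights give $\gamma=\Theta(1/V)$, whereas the best weights give $\gamma=\Theta(1)$. Finding the best weights is a semidefinite program over the whole graph \cite{bdx,sbxd}. Recent adaptive methods tune step sizes to the curvature of the losses, but keep the mixing matrix that they are given \cite{cks1,cks2}.

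Rajawat and Kumar \cite{rk} proposed to avoid this preliminary coordination by replacing the mixing matrix with multipliers on the edges. Their framework accepts private regularizers and many variance-reduced estimators, and it converges for every penalty $\rho>0$. The tuning problem survives in the rate. With a penalty $\rho_e$ on edge $e$, the network term in bounds of this kind is
\begin{equation}\label{bench}
\frac1T\sum_e\Big(\rho_eR^2+\frac{\norm{\lambda_e^\star}^2}{\rho_e}\Big),
\end{equation}
where $R$ is the initial distance to a solution and $\lambda^\star$ is an optimal multiplier. The best penalties $\rho_e=\norm{\lambda^\star_e}/R$ depend on the whole graph and on everyone's data.

Adaptive penalties have a long history in the ADMM literature, including rules with one penalty per node, edge, or constraint \cite{hyw,song,xu,zaupa,perconstraint}. For general convex problems, the available analyses show that convergence survives if the penalties do not move too much \cite{hyw,xu,online}. We are not aware of a rule that has been proved to compete with the best penalties. Table~\ref{classes} summarizes the situation.

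This work gives such a rule:
\begin{equation}\label{rule0}
\rho_e\leftarrow\max\{\rho_e,\ \norm{\lambda_e}/(4R)\}.
\end{equation}
Started from small penalties, it attains the minimum of \eqref{bench} over all penalties and all optimal multipliers, up to a logarithm. That minimum equals $2RW/T$, where $W$ is the cost of transporting the optimal local subgradients along the graph. The rule also brings the endpoints of \emph{every} edge within $\Ot(R/T)$ of each other. It can be combined with all gradient estimators covered by the unified assumption of \cite{rk}.

Our second main result is an accelerated variant. Its network factor $\tau$ is at most the diameter $D$, and is at most $(2\gamma)^{-1/2}$ for every doubly stochastic mixing matrix on $\G$. The variant therefore matches the best mixing matrix up to logarithms, and it can do much better. On two equal cliques joined by one edge, every such matrix has $\gamma=O(1/V)$, while $D=3$. Table~\ref{rates} lists the bounds. Diameter rates can also be obtained by electing a leader and building a spanning tree \cite{scaman17}. Here the nodes are anonymous, each broadcasts one vector per round, and links may fail without any rebuilding.

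\begin{table}[ht]
\centering\small
\caption{Complexities for accuracy $\epsilon$ per node, omitting logarithms. Accuracy is measured by the Bregman divergence of \cite{rk} in the first two rows, by the objective in the third, and by distance in the last, where $F$ is strongly convex with condition number $\kappa$.}\label{rates}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Variant & $h_i$ & Oracle calls per node & Rounds $T$\\ \hline
Exact (Thm.~\ref{exact}) & any & local solves & $1+RW/(V\epsilon)$\\ \hline
SAGA (Thm.~\ref{stoch}) & any & $K+T$ & $1+(\sqrt K LR^2+RW/V)/\epsilon$\\ \hline
Accelerated (Thm.~\ref{acc}) & $M$-Lipschitz & $K+\sqrt{KLR^2/\epsilon}$ & $D+\tau\sqrt{LR^2/\epsilon}+\tau MR/\epsilon$\\ \hline
Restarted (Cor.~\ref{linear}) & $0$ & $KT$ & $(D+\tau\sqrt\kappa)\log(R/\epsilon)$\\ \hline
\end{tabular}
\end{table}

The rule draws on several earlier ideas. It is a distance-based step size in the spirit of DoG \cite{dog}, applied to each multiplier, and the resulting estimate resembles parameter-free regret bounds \cite{coin}. Weights that grow with the flow they carry appear in the exponential multiplier method \cite{tseng} and in Physarum dynamics \cite{physarum}. Our proof pays for a changing primal metric out of a dual potential, as does Sherman's area-convex regularizer for centralized $\ell_\infty$ problems \cite{sherman}.

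The paper is organized as follows. Sec.~\ref{generic} presents the generic algorithm and the inequality behind all the results. Sec.~\ref{variants} treats exact steps, stochastic steps, and unreliable links. Sec.~\ref{accsec} develops the accelerated variant, and Sec.~\ref{comparison} gives lower bounds. Appendix~\ref{admm} extends the rule to ADMM with general linear constraints.

\emph{Notation:} Norms are Euclidean and logarithms are in base $2$. The symbol $O(\cdot)$ hides absolute constants, and $\Ot(\cdot)$ also hides logarithmic factors.

\section{Primal-Dual Algorithm with Self-Tuning Penalties}\label{generic}
Let $V\ge2$, let $\N_i$ be the set of neighbors of node $i$, and write $e=\{i,j\}$ for an edge. A \emph{flow} is a family of vectors $\lambda_{ij}=-\lambda_{ji}\in\Rn$ on the edges. Its divergence is $(\dv\lambda)_i=\sum_{j\in\N_i}\lambda_{ij}$. The following assumption is in force throughout.

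\begin{assumption}\label{a1}
Each $f_i^k$ is convex and $L$-smooth, and each $h_i$ is proper, closed, and convex. There exist $\xs$ and $v_i^\star\in\partial h_i(\xs)$ such that the vectors $p_i^\star=\nabla f_i(\xs)+v_i^\star$ sum to zero. Node $i$ has a starting point $c_i\in\dom h_i$ with $\norm{c_i-\xs}\le R$, and $R>0$ is known to the nodes.
\end{assumption}

\subsection{Generic Algorithm}
Node $i$ keeps its iterates in the ball $\B_i$ with center $c_i$ and radius $2R$. Thus $\B_i$ contains the ball of radius $R$ around $\xs$, and all its points are within $3R$ of $\xs$. Each edge stores a midpoint $z_e$, a multiplier $\lambda_{ij}$, and a penalty $\rho_e$. In round $t$, the network acts on node $i$ through the quadratic
\begin{equation}\label{Q}
Q_i^t(x)=\sum_{j\in\N_i}\Big[\frac{\rho_e^t}{2}\norm{x-z_e^{t-1}}^2-\ip{\lambda_{ij}^{t-1}}{x}\Big].
\end{equation}
Once the nodes have chosen their iterates $x_i^t$, both endpoints of each edge compute
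\begin{equation}\label{edge}
z_e^t=\frac{x_i^t+x_j^t}{2},\qquad
\lambda_{ij}^t=\lambda_{ij}^{t-1}+\rho_e^t\,\frac{x_j^t-x_i^t}{2},\qquad
\rho_e^{t+1}=\max\Big\{\rho_e^t,\frac{\norm{\lambda_{ij}^t-\lambda_{ij}^0}}{4R}\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Self-Tuning Primal-Dual}\label{alg1}
\begin{algorithmic}
\STATE Choose a flow $\lambda^0$ and penalties $\rho_e^1>0$, and set $z_e^0=(c_i+c_j)/2$
\FOR{$t=1,\dots,T$}
\STATE Each node picks $x_i^t\in\B_i$ by minimizing $F_i+Q_i^t$, exactly or approximately
\STATE Each node broadcasts $x_i^t$ and updates its edges by \eqref{edge}
\ENDFOR
\end{algorithmic}
\end{algorithm}

With frozen penalties and exact minimization, Algorithm~\ref{alg1} is decentralized ADMM \cite{shi}. The edge update of \cite{rk,pdmm} is obtained by doubling the increments of $z_e$ and $\lambda_{ij}$. We use the shorter step because it keeps $z_e$ bounded.

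\subsection{Complexity Analysis: Preliminaries}
Write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. For convex $L$-smooth $f$, we will use the standard bound
\begin{equation}\label{coco}
\norm{\nabla f(x)-\nabla f(y)}^2\le 2L\,D_f(x,y).
\end{equation}
Define the nonnegative convex functions
\[
\hat f_i(x)=D_{f_i}(x,\xs),\qquad \hat h_i(x)=h_i(x)-h_i(\xs)-\ip{v_i^\star}{x-\xs},\qquad \Delta_i=\hat f_i+\hat h_i .
\]
For $X=(x_1,\dots,x_V)$, the sum $\Delta(X)=\sum_i\Delta_i(x_i)$ is the cumulative Bregman divergence used in \cite{rk}.

Call $\varphi=(\varphi_1,\dots,\varphi_V)\in(\Rn)^V$ \emph{admissible} if $\sum_i\varphi_i=0$ and $\norm{\varphi_i-\varphi_j}\le1$ on every edge. The distance of a flow $\lambda$ from optimality is the transport cost
\begin{equation}\label{transport}
\W(\lambda)=\min_{\dv\lambda^\star=p^\star}\sum_e\norm{\lambda^\star_e-\lambda_e}
=\max_{\varphi\text{ admissible}}\sum_i\ip{\varphi_i}{(\dv\lambda)_i-p_i^\star}.
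\end{equation}
The equality is Lagrange duality for a norm minimized over a nonempty affine set. By the inequality of arithmetic and geometric means, the infimum of \eqref{bench} over the penalties and over the flows with $\dv\lambda^\star=p^\star$ is $2R\,\W(0)/T$. The algorithms never use $p^\star$, so if it is not unique, the bounds hold for the most favorable choice.

The accelerated rates involve the diameter $D$ and the maximum variance of \cite{sbxd},
\[
\tau^2=\max_{\varphi\text{ admissible}}\frac1V\sum_i\norm{\varphi_i}^2 .
\]
An admissible $\varphi$ has $\norm{\varphi_i}\le D$, so $\tau\le D$. Centering the indicator of $\lfloor V/2\rfloor$ nodes shows that $\tau^2\ge2/9$. The next lemma records the standard comparison with mixing matrices.

\begin{lemma}\label{mixing}
Let $P$ be doubly stochastic, with $P_{ij}=0$ for distinct non-adjacent $i,j$, and let $\norm{P-\frac1V\mathbf1\mathbf1^\top}=1-\gamma<1$. Then $\tau^2\le1/(2\gamma)$ and $D=O(\gamma^{-1/2}\log V)$.
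\end{lemma}
\begin{proof}
Replacing $P$ by $(P+P^\top)/2$ does not decrease $\gamma$, so assume that $P$ is symmetric. For admissible $\varphi$ we have $\gamma\sum_i\norm{\varphi_i}^2\le\frac12\sum_{i,j}P_{ij}\norm{\varphi_i-\varphi_j}^2\le V/2$. A scaled Chebyshev polynomial $\pi$ of degree $O(\gamma^{-1/2}\log V)$ satisfies $\norm{\pi(P)-\frac1V\mathbf1\mathbf1^\top}<1/V$. All entries of $\pi(P)$ are then positive, so the degree is at least $D$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg1}}
We start with a single edge. The first inequality below says that raising the penalty releases an amount of dual energy proportional to the increase. The second says that disagreement can accumulate only if the penalty grows exponentially.

\begin{lemma}\label{one}
Let $r,\rho^1>0$ and $u^0=0$. For $t\ge1$, let $\norm{d^t}\le r$, $u^t=u^{t-1}+\rho^td^t$, and $\rho^{t+1}=\max\{\rho^t,\norm{u^t}/r\}$. Then
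\begin{equation}\label{oneineq}
\sum_{t=1}^T\frac{\norm{u^t}^2-\norm{u^{t-1}}^2}{\rho^t}\ge r^2(\rho^{T+1}-\rho^1),
\qquad
\Big\|\sum_{t=1}^Td^t\Big\|\le r\log\frac{2\rho^{T+1}}{\rho^1}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\norm{u^t}\le r\rho^{t+1}$, with equality whenever $\rho^{t+1}>\rho^t$. Also $\norm{u^t}\le\norm{u^{t-1}}+r\rho^t\le2r\rho^t$, so $\rho^{t+1}\le2\rho^t$. For any sequence with $a^0=0$, summation by parts gives
\[
\sum_{t=1}^T\frac{a^t-a^{t-1}}{\rho^t}=\frac{a^T}{\rho^{T+1}}+\sum_{t=1}^Ta^t\,\frac{\rho^{t+1}-\rho^t}{\rho^t\rho^{t+1}}.
\]
For $a^t=\norm{u^t}^2$, the $t$-th term of the last sum is $r^2(\rho^{t+1}-\rho^t)\rho^{t+1}/\rho^t$, which gives the first claim. For $a^t=u^t$, the left side is $\sum_td^t$, and the right side has norm at most $r+r\sum_t(\rho^{t+1}/\rho^t-1)$. The second claim follows because $y-1\le\log y$ on $[1,2]$.
\end{proof}

Let $p_i^t=-\nabla Q_i^t(x_i^t)$, and let bars denote averages over $t=1,\dots,T$. Put $\rsum=\sum_e\rho_e^1$, $\rho_{\min}=\min_e\rho_e^1$, $W=\W(\lambda^0)$, and
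\begin{equation}\label{Psi}
\Theta_i=\sum_{t=1}^T\ip{p_i^t-p_i^\star}{x_i^t-\xs},\qquad
\Psi=8R^2\rsum+8RW\log\Big(2+\frac{2W}{R\rho_{\min}}\Big).
\end{equation}
The next lemma contains everything that we need to know about the edge updates. It holds for arbitrary iterates, and hence for any local solver and on every sample path.

\begin{lemma}\label{net}
For any choice of points $x_i^t\in\B_i$, the updates \eqref{edge} satisfy
\begin{align}
\sum_i\Theta_i+R^2\sum_e\rho_e^{T+1}&\le\Psi,\label{net1}\\
\norm{\bar x_i-\bar x_j}&\le\frac{8R}{T}\log\frac{2\rho_e^{T+1}}{\rho_e^1}\quad\text{for every edge }e=\{i,j\},\label{net2}\\
\sum_i\norm{\bar p_i-(\dv\bar\lambda)_i}&\le\frac{12R}{T}\sum_e\rho_e^{T+1}.\label{net3}
\end{align}
If $\lambda^0=0$, then also $\sum_{i,t}\ip{p_i^t}{x_i^t-\xs}\le R^2\rsum$.
\end{lemma}
\begin{proof}
For an edge $e=\{i,j\}$, put $d^t=(x_j^t-x_i^t)/2=z_e^t-x_i^t$. Then \eqref{Q} and \eqref{edge} give
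\begin{equation}\label{force}
p_i^t=\sum_{j\in\N_i}\big[\lambda_{ij}^t-\rho_e^t(z_e^t-z_e^{t-1})\big].
\end{equation}
For any flow $\lambda^\star$, grouping the two ends of each edge shows that $\sum_{i,t}\ip{p_i^t-(\dv\lambda^\star)_i}{x_i^t-\xs}=\sum_eI_e$, where
\[
I_e=-2\sum_t\ip{\lambda_{ij}^t-\lambda_{ij}^\star}{d^t}-2\sum_t\rho_e^t\ip{z_e^t-z_e^{t-1}}{z_e^t-\xs}.
\]
Fix $e$ and drop its index. Let $u^t=\lambda_{ij}^t-\lambda_{ij}^0$, $b=\norm{\lambda^\star_{ij}-\lambda^0_{ij}}$, and $\rho=\rho^{T+1}$. Since $\norm{d^t}\le3R$, Lemma~\ref{one} applies with $r=4R$. Its second inequality is \eqref{net2}.

We have $2\ip{u^t}{d^t}\ge(\norm{u^t}^2-\norm{u^{t-1}}^2)/\rho^t$. By \eqref{oneineq}, the first part of $I_e$ is therefore at most
\[
-16R^2(\rho-\rho^1)+8Rb\log(2\rho/\rho^1).
\]
Since $\norm{z^0-\xs}\le R$ and $\norm{z^t-\xs}\le3R$, the second part is at most
\[
\sum_t\rho^t\big(\norm{z^{t-1}-\xs}^2-\norm{z^t-\xs}^2\big)\le R^2\rho^1+9R^2(\rho-\rho^1).
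\]
The dual gain thus outweighs the primal cost of raising the penalty, and
\begin{equation}\label{Ie}
I_e\le8R^2\rho^1-7R^2\rho+8Rb\log(2\rho/\rho^1).
\end{equation}
Taking $\lambda^\star=\lambda^0=0$ gives $I_e\le R^2\rho^1$, which proves the last claim.

Now let $\lambda^\star$ attain the minimum defining $\W(\lambda^0)$. Applying $\log y\le3y/4$ to $y=R\rho/b$ in \eqref{Ie}, we obtain
\[
I_e+R^2\rho\le8R^2\rho^1+8Rb\log\frac{2b}{R\rho^1},
\]
where the last term is zero if $b=0$. The numbers $b$ sum to $W$ over the edges, and \eqref{net1} follows.

Finally, summation by parts around $\xs$ gives
\[
\Big\|\sum_t\rho^t(z^t-z^{t-1})\Big\|\le3R\rho^T+R\rho^1+3R(\rho^T-\rho^1)\le6R\rho .
\]
Each edge appears at two nodes in \eqref{force}, which yields \eqref{net3}.
\end{proof}

Small initial penalties cost only a logarithm in $\Psi$, so the term $R^2\rsum$ can be made negligible. This can be done locally, since the choice $\rho_e^1=\rho_0/\max\{|\N_i|,|\N_j|\}$ gives
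\begin{equation}\label{init}
\rsum\le V\rho_0/2,\qquad \rho_{\min}\ge\rho_0/V .
\end{equation}

\section{Algorithm Variants}\label{variants}
We now combine Lemma~\ref{net} with specific local steps. In Theorems~\ref{exact} and~\ref{stoch} we take $\lambda^0=0$, so that $W=\W(0)$.

\subsection{Exact Local Minimization}
The simplest variant uses $x_i^t=\argmin_{\B_i}(F_i+Q_i^t)$. Its analysis does not use smoothness.

\begin{theorem}\label{exact}
On every connected graph and for every $T\ge1$, the exact variant satisfies
\[
\Delta(\bar X)\le\frac{\Psi}{T},\qquad
\sum_iF_i(\bar x_i)\le F(\xs)+\frac{R^2\rsum}{T},\qquad
\max_{\{i,j\}\text{ an edge}}\norm{\bar x_i-\bar x_j}\le\frac{8R}{T}\log\frac{2\Psi}{R^2\rho_{\min}}.
\]
\end{theorem}
\begin{proof}
Optimality of $x_i^t$ and the fact that $\xs\in\B_i$ give $F_i(x_i^t)-F_i(\xs)\le\ip{p_i^t}{x_i^t-\xs}$. By convexity, the last claim of Lemma~\ref{net} yields the second bound. Subtracting $\ip{p_i^\star}{x_i^t-\xs}$ shows that $\Theta_i\ge T\Delta_i(\bar x_i)\ge0$. Hence \eqref{net1} gives the first bound and also $\rho_e^{T+1}\le\Psi/R^2$. The third bound follows from \eqref{net2}.
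\end{proof}

The first bound is $\Ot(RW/T)$, the optimally tuned value of \eqref{bench}. In the third bound, the graph and the size of the data appear only inside the logarithm.

\subsection{Stochastic and Variance-Reduced Steps}
Given an estimate $g_i^t$ of $\nabla f_i(x_i^{t-1})$, with $x_i^0=c_i$, set
\begin{equation}\label{step}
x_i^t=\argmin_{x\in\B_i}\ \ip{g_i^t}{x}+h_i(x)+\frac{1}{2\eta_i}\norm{x-x_i^{t-1}}^2+Q_i^t(x).
\end{equation}
This is one proximal step for $h_i$ restricted to $\B_i$. We use the assumption of \cite{rk}, which follows \cite{ghr} and covers SGD, SAGA, L-SVRG, and SEGA. Here $\Ex_t$ denotes expectation given everything that precedes the draw of $g_i^t$.

\begin{assumption}\label{a2}
We have $\Ex_tg_i^t=\nabla f_i(x_i^{t-1})$. There are constants $A_i,B_i,C_i,\sigma_i\ge0$ and $\varrho_i\in(0,1]$, and random variables $\phi_i^t\ge0$ with $\phi_i^1$ deterministic, such that
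\begin{align*}
\Ex_t\norm{g_i^t-\nabla f_i(\xs)}^2&\le2A_i\hat f_i(x_i^{t-1})+B_i\phi_i^t+2\sigma_i^2,\\
\Ex_t\phi_i^{t+1}&\le(1-\varrho_i)\phi_i^t+2C_i\hat f_i(x_i^{t-1}).
\end{align*}
\end{assumption}

\begin{theorem}\label{stoch}
Under Assumption~\ref{a2}, let $\eta_i(A_i+B_iC_i/\varrho_i)\le1/2$, and define
\[
\Gamma=\sum_i\Big[\frac{R^2}{\eta_i}+\frac{\eta_iB_i\phi_i^1}{\varrho_i}+2(T+1)\eta_i\sigma_i^2\Big].
\]
Then
\[
\Ex\Delta(\bar X)\le\frac{2\Psi+\Gamma}{T},\qquad
\Ex\max_{\{i,j\}\text{ an edge}}\norm{\bar x_i-\bar x_j}\le\frac{8R}{T}\log\frac{2\Psi+\Gamma}{R^2\rho_{\min}}.
\]
\end{theorem}
\begin{proof}
Drop the node index and put $\hat g=g^t-\nabla f(\xs)$. By \eqref{step}, the vector $p^t-g^t-(x^t-x^{t-1})/\eta$ is a subgradient at $x^t$ of $h$ restricted to $\B$. Using this and $2\ip{\hat g}{x^t-x^{t-1}}+\norm{x^t-x^{t-1}}^2/\eta\ge-\eta\norm{\hat g}^2$, we obtain
\[
2\ip{p^t-p^\star}{x^t-\xs}\ge2\ip{\hat g}{x^{t-1}-\xs}-\eta\norm{\hat g}^2+2\hat h(x^t)+\frac{\norm{x^t-\xs}^2-\norm{x^{t-1}-\xs}^2}{\eta}.
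\]
Sum over $t=1,\dots,T+1$ and take expectations. Convexity gives $\Ex_t\ip{\hat g}{x^{t-1}-\xs}\ge\hat f(x^{t-1})$. Assumption~\ref{a2} bounds $\Ex_t\norm{\hat g}^2$ and also gives $\varrho\sum_t\Ex\phi^t\le\phi^1+2C\sum_t\Ex\hat f(x^{t-1})$. The resulting coefficient of $\Ex\hat f(x^{t-1})$ is $2-2\eta(A+BC/\varrho)\ge1$. Summing over the nodes and applying \eqref{net1} with horizon $T+1$, we find
\[
\sum_{t=1}^T\Ex\Delta(X^t)+2R^2\,\Ex\sum_e\rho_e^{T+2}\le2\Psi+\Gamma .
\]
The first claim follows by convexity. The second follows from \eqref{net2} and Jensen's inequality.
\end{proof}

The term $\Gamma$ consists of the usual single-machine contributions. For instance, SAGA with its table initialized at $c_i$ has $A_i=2L$, $B_i=2$, $C_i=L/K$, $\varrho_i=1/K$, $\sigma_i=0$, and $\phi_i^1\le L^2R^2$ \cite[Sec.~3.2]{rk}. The step size $\eta_i=1/(8L\sqrt K)$ then gives $\Gamma=O(V\sqrt KLR^2)$.

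\subsection{Unreliable Links}
Suppose that before each round an adversary, who may see the past, declares some edges inactive. Nodes know which of their own edges are active. The edges of some fixed connected spanning subgraph $\mathcal H$ are always active, but the nodes do not know $\mathcal H$.

An inactive edge skips \eqref{edge} and contributes only $-\ip{\lambda_{ij}^0}{x}$ to \eqref{Q}. In the average $\bar\lambda$, it counts as $\lambda_{ij}^0$ for that round. The data needed to initialize an edge are exchanged when it is first active.

\begin{proposition}\label{unreliable}
In this model, Lemma~\ref{net} holds with \eqref{net2} restricted to the edges of $\mathcal H$, and with $\W$ computed from flows $\lambda^\star-\lambda$ supported on $\mathcal H$. Consequently, the results of Secs.~\ref{variants} and~\ref{accsec} hold with $\W$, $\tau$, $D$, and the edge disagreements taken in $\mathcal H$.
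\end{proposition}
\begin{proof}
Identity \eqref{force} remains valid with $\lambda^0_{ij}$ in place of $\lambda_{ij}^t$ on inactive edges. For $e\notin\mathcal H$ we have $\lambda_e^\star=\lambda_e^0$, so inactive rounds contribute nothing to $I_e$. The active rounds of $e$ obey the recursion of Lemma~\ref{one}, so \eqref{Ie} holds with $b=0$. The rest of the proof is unchanged. The other results use the edge updates only through Lemma~\ref{net}.
\end{proof}

\section{Accelerated Self-Tuning Algorithm}\label{accsec}
For smooth losses, a run of Algorithm~\ref{alg1} also improves the multipliers, since $\W(\bar\lambda)$ can be much smaller than $\W(\lambda^0)$. We therefore work in $m$ stages of $N$ rounds. Each stage starts from the previous average flow and learns its penalties afresh.

The local steps are the subsampled accelerated SVRG steps of \cite{rk}, which build on \cite{katyusha,asvrg}. Several of them may be taken per round, as in communication sliding \cite{llz}. Let $N,S\ge16$ be powers of two, let $J$ be the least power of two with $J\ge\max\{N,SK\}$, and set
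\begin{equation}\label{params}
q=\frac{SK}{J},\qquad\beta=\frac{8}{S+8},\qquad\frac1\eta=\frac{5L\beta}{q},\qquad\rho_e^1=\frac{L}{N\max\{|\N_i|,|\N_j|\}}.
\end{equation}
A stage consists of $J$ local steps. They are divided into $N$ rounds of equal length and, separately, into $S$ epochs of equal length. Each node makes at most $3SK$ oracle calls per stage in expectation.

\begin{algorithm}[ht]
\caption{Accelerated Self-Tuning Primal-Dual (node $i$)}\label{alg2}
\begin{algorithmic}
\STATE Start from $\hat x_i=c_i$ and a flow $\lambda^0$ (zero by default)
\FOR{stage $=1,\dots,m$}
\STATE Initialize the edges as in Algorithm~\ref{alg1}, and set $y^0=c_i$, $\xt=\hat x_i$
\FOR{$s=1,\dots,J$, with $t$ the current round}
\STATE Set $w^s=(1-\beta)\xt+\beta y^{s-1}$. Draw $k$ uniformly and $\Xi\sim\mathrm{Bernoulli}(q)$
\STATE $g^s=\nabla f_i(\xt)+\frac{\Xi}{q}\big(\nabla f_i^k(w^s)-\nabla f_i^k(\xt)\big)$
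\STATE $y^s=\argmin_{y\in\B_i}\ip{g^s}{y}+h_i(y)+\frac1{2\eta}\norm{y-y^{s-1}}^2+Q_i^t(y)$
\STATE If a round ends, broadcast the mean $x_i^t$ of its points $y^s$ and apply \eqref{edge}
\STATE If an epoch ends, set $\xt\leftarrow(1-\beta)\xt+\beta\cdot(\text{mean of its points }y^s)$
\ENDFOR
\STATE Set $\hat x_i\leftarrow(8\bar x_i+\hat x_i)/9$ and $\lambda^0\leftarrow\bar\lambda$, averaging over the $N$ rounds
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that each $h_i$ is $M$-Lipschitz. Let $G$ be any number such that the initial flow satisfies $\W(\lambda^0)\le DVG$. For the zero flow, \eqref{transport} shows that $G=\frac1V\sum_i\norm{p_i^\star}$ will do. For use in the analysis only, define
\[
W_{\max}=300\,DV(LRN+M+G),\qquad \ell=\log\frac{N^2VW_{\max}}{LR}=O\Big(\log\Big[NV\Big(1+\frac{M+G}{LR}\Big)\Big]\Big).
\]
The next theorem bounds the global objective at the nodes' own outputs.

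\begin{theorem}\label{acc}
If $N\ge768D\ell$, the outputs of Algorithm~\ref{alg2} satisfy
\[
\frac1V\sum_j\frac{\Ex F(\hat x_j)-F(\xs)}{V}=O\Big(\frac{LR^2+(M+G)R}{2^m}+\frac{LR^2}{KS^2}+\frac{\tau^2\ell^2LR^2}{N^2}+\frac{\tau\ell MR}{N}\Big).
\]
\end{theorem}

For accuracy $\epsilon$, it suffices to take $m$ logarithmic in $(LR^2+(M+G)R)/\epsilon$ and $S$ of order $1+\sqrt{LR^2/(K\epsilon)}$. Neither choice involves the network. The nodes do not know a sufficient $N$, so they run the algorithm from scratch with $N=16,32,64,\dots$. The total costs incurred until the runs become $\epsilon$-accurate are
\[
\Ot\Big(D+\tau\sqrt{\frac{LR^2}{\epsilon}}+\frac{\tau MR}{\epsilon}\Big)\text{ rounds},\qquad
\Ot\Big(K+\sqrt{\frac{KLR^2}{\epsilon}}\Big)\text{ expected oracle calls per node},
\]
and all later runs are $\epsilon$-accurate as well. By Lemma~\ref{mixing}, both $D$ and $\tau$ are $\Ot(\gamma^{-1/2})$ for the best mixing matrix on $\G$.

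We first establish the effect of one stage. Put $\omega=20LR^2/(KS^2)$. From \eqref{params},
\begin{equation}\label{facts}
\beta\le\frac12,\qquad\frac{1-\beta}{\beta}=\frac S8,\qquad\frac{R^2}{2\eta J}\le\omega\le LR^2,\qquad\frac1{\eta J}\le\frac L4,\qquad\frac1J\le\frac q2,\qquad\frac1q\le N .
\end{equation}

\begin{lemma}\label{stage}
Consider a stage that starts from $\hat X$ and $\lambda^0$, and ends with $\hat X^+$ and $\bar\lambda$. Let $H\ge\Delta(\hat X)/8+V\omega+\Psi/N$. Conditionally on the start of the stage,
\[
\Ex\Delta(\hat X^+)\le H,\qquad \Ex\W(\bar\lambda)\le\tau\sqrt{12VLH}+2\tau VM+12DH/R .
\]
The first inequality does not require $h_i$ to be Lipschitz.
\end{lemma}
\begin{proof}
Fix a node and drop its index. All its points $y^s,w^s,\xt,\hat x$ lie in $\B\cap\dom h$.

\emph{One local step.} Put $\pi^s=-\nabla Q^t(y^s)$, $\delta^s=y^s-y^{s-1}$, and $\zeta^s=g^s-\nabla f(w^s)$. The center of $\B$ lies in $\dom h$, so the subdifferential sum rule applies to the update of $y^s$. It gives
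\begin{equation}\label{opt}
\pi^s-p^\star=\nabla\hat f(w^s)+\zeta^s+\delta^s/\eta+(v^s-v^\star)+\nu^s,
\end{equation}
where $v^s\in\partial h(y^s)$ and $\nu^s$ is an outer normal to $\B$ at $y^s$. Since $\B$ contains the ball of radius $R$ around $\xs$, we have $\ip{\nu^s}{y^s-\xs}\ge R\norm{\nu^s}$. With
\[
\theta^s=\ip{\pi^s-p^\star}{y^s-\xs}+\frac{\norm{y^{s-1}-\xs}^2-\norm{y^s-\xs}^2}{2\eta},
\]
it follows that
\begin{equation}\label{theta}
\theta^s\ge\ip{\nabla\hat f(w^s)+\zeta^s}{y^s-\xs}+\hat h(y^s)+\frac{\norm{\delta^s}^2}{2\eta}+R\norm{\nu^s}.
\end{equation}
Let $w_+^s=(1-\beta)\xt+\beta y^s$. Then
\[
w_+^s-w^s=\beta\delta^s=(1-\beta)(\xt-w^s)+\beta(\xs-w^s)+\beta(y^s-\xs).
\]
Insert this into the smoothness bound for $\hat f$ at $w^s$, and use the convexity of $\hat h$. We obtain
\begin{align}
\frac{\Delta(w_+^s)-(1-\beta)\Delta(\xt)}{\beta}\le{}&\ip{\nabla\hat f(w^s)}{y^s-\xs}+\hat h(y^s)+\frac{L\beta}{2}\norm{\delta^s}^2\nonumber\\
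&-D_f(\xs,w^s)-\frac{1-\beta}{\beta}D_f(\xt,w^s).\label{descent}
\end{align}
Given the past, $\zeta^s$ has mean zero. By \eqref{coco} applied to the components, its second moment is at most $(2L/q)D_f(\xt,w^s)$. The expectation of the last term in \eqref{descent} is therefore at most $-\frac{q}{4L\beta}\Ex\norm{\zeta^s}^2$. Moreover,
\[
-\ip{\zeta^s}{\delta^s}\le\frac{2L\beta}{q}\norm{\delta^s}^2+\frac{q}{8L\beta}\norm{\zeta^s}^2,\qquad
\frac{2L\beta}{q}+\frac{L\beta}{2}\le\frac1{2\eta},\qquad
\Ex\ip{\zeta^s}{y^{s-1}-\xs}=0 .
\]
Combining these facts with \eqref{theta}, \eqref{descent}, and \eqref{coco} gives
\begin{equation}\label{onestep}
\Ex\Big[\frac{\Delta(w_+^s)-(1-\beta)\Delta(\xt)}{\beta}+U^s+R\norm{\nu^s}\Big]\le\Ex\theta^s,\qquad
U^s:=\frac{\norm{\nabla\hat f(w^s)}^2}{2L}+\frac{q\norm{\zeta^s}^2}{4L}.
\end{equation}

\emph{Averaging over the stage.} Within a round, $\pi^s$ equals a constant vector minus a nonnegative multiple of $y^s$. Hence the mean of $\pi^s$ over round $t$ is $p^t$, and the mean of $\ip{\pi^s-p^\star}{y^s-\xs}$ is at most $\ip{p^t-p^\star}{x^t-\xs}$. Using bars also for averages over $s$, we get from \eqref{facts} that
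\begin{equation}\label{thetabar}
\bar\theta\le\Theta/N+\omega .
\end{equation}
Let $\xt^0=\hat x$, and let $\xt^r$ be the value of $\xt$ after epoch $r$. It equals the mean of $w_+^s$ over that epoch. By convexity, the average of the fraction in \eqref{onestep} is at least
\[
\frac1S\sum_{r=1}^S\Delta(\xt^r)+\frac18\Delta(\xt^S)-\frac18\Delta(\hat x).
\]
The same computation on the points themselves gives $\bar x=\frac1S\sum_r\xt^r+\frac18\xt^S-\frac18\hat x$. Thus $\frac98\hat x^+=\frac1S\sum_r\xt^r+\frac18\xt^S$, and the last display is at least $\frac98\Delta(\hat x^+)-\frac18\Delta(\hat x)$. Now sum over the nodes and apply \eqref{thetabar} and \eqref{net1}. This yields
\begin{equation}\label{master}
\Ex\Big[\Delta(\hat X^+)+\sum_i\bar U_i+Z\Big]\le H,\qquad
Z:=R\sum_i\norm{\bar\nu_i}+\frac{R^2}{N}\sum_e\rho_e^{N+1},
\end{equation}
which contains the first claim.

\emph{The new flow.} Averaging \eqref{opt} gives $\bar p_i-p_i^\star=a_i+(\bar v_i-v_i^\star)+\bar\nu_i$, where
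\[
a_i=\frac1J\sum_s\nabla\hat f_i(w^s)+\frac1J\sum_s\zeta^s+\frac{y^J-y^0}{\eta J}.
\]
Here $\norm{\bar v_i-v_i^\star}\le2M$. An admissible $\varphi$ has $\sum_i\norm{\varphi_i}^2\le V\tau^2$ and $\norm{\varphi_i}\le D$. Therefore \eqref{transport}, \eqref{net3}, and the Cauchy--Schwarz inequality give
\begin{equation}\label{newflow}
\W(\bar\lambda)\le\tau\Big(V\sum_i\norm{a_i}^2\Big)^{1/2}+2\tau VM+\frac{12D}{R}Z .
\end{equation}
The vectors $\zeta^s$ are martingale differences, and $\norm{y^J-y^0}\le2R$. By \eqref{facts}, it follows that $\Ex\norm{a_i}^2\le3(2L\,\Ex\bar U_i+2L\omega)$. By \eqref{master}, the sum over $i$ is at most $12LH$. Taking expectations in \eqref{newflow} proves the second claim.
\end{proof}

The quantity $\Psi$ contains the logarithm of a random transport cost. The following crude estimate removes this randomness.

\begin{lemma}\label{crude}
Let $N\ge768D\ell$. On every sample path, every stage starts with $\W(\lambda^0)\le W_{\max}$ and satisfies
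\begin{equation}\label{crudeineq}
\frac\Psi N\le\frac{4VLR^2}{N^2}+\frac{8R\ell}{N}\W(\lambda^0),\qquad
\norm{\bar x_i-\bar x_j}\le\frac{8R\ell}{N}\quad\text{on every edge}.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\W(\lambda^0)$ holds in the first stage. Suppose that it holds in some stage. Then \eqref{init} with $\rho_0=L/N$ gives the first inequality in \eqref{crudeineq}.

Since $\norm{\xt-\xs}\le3R$ and $\norm{w^s-\xt}\le2R$, we have
\[
\norm{\nabla\hat f_i(w^s)+\zeta^s}=\norm{g^s-\nabla f_i(\xs)}\le3LR+2LR/q\le5LRN .
\]
Hence $\norm{a_i}\le6LRN$, and \eqref{theta} gives $R\norm{\nu^s}\le\theta^s+15LR^2N$. By \eqref{thetabar} and \eqref{net1},
\[
Z\le\frac\Psi N+V\omega+15VLR^2N\le\frac{8R\ell}{N}W_{\max}+20VLR^2N .
\]
The right side of \eqref{newflow} is thus at most $W_{\max}/8+246DV(LRN+M)\le W_{\max}$, which completes the induction. In particular, $12DZ/R\le W_{\max}$, so $\rho_e^{N+1}\le NW_{\max}/(12R)$. Since $\rho_e^1\ge L/(NV)$, the logarithm in \eqref{net2} is at most $\ell$.
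\end{proof}

We can now prove the accelerated rate.

\begin{proof}[Proof of Theorem~\ref{acc}]
In each stage, Lemma~\ref{crude} allows us to apply Lemma~\ref{stage} with
\[
H=\frac{\Delta(\hat X)}8+V\omega+\frac{4VLR^2}{N^2}+\frac{8R\ell}{N}\W(\lambda^0).
\]
Let $H_k$ be the expectation of this quantity in stage $k$. Lemma~\ref{stage} and Jensen's inequality give
\[
H_{k+1}\le\frac{H_k}{8}+V\omega+\frac{4VLR^2}{N^2}+\frac{8R\ell}{N}\Big(\tau\sqrt{12VLH_k}+2\tau VM\Big)+\frac{96D\ell}{N}H_k .
\]
The last term is at most $H_k/8$. The square-root term is at most $H_k/4+768V\tau^2\ell^2LR^2/N^2$. Hence $H_{k+1}\le H_k/2+V\epsilon_1$, where
\[
\epsilon_1=\omega+\frac{(4+768\tau^2\ell^2)LR^2}{N^2}+\frac{16\tau\ell MR}{N}.
\]
Initially $\Delta(\hat X)\le V(LR^2/2+2MR)$ and $\W(\lambda^0)\le DVG$, so $H_1\le V(LR^2+(M+G)R+\epsilon_1)$. The final outputs therefore satisfy
\begin{equation}\label{Hm}
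\Ex\Delta(\hat X)\le H_m=O\Big(V\,\frac{LR^2+(M+G)R}{2^m}+V\epsilon_1\Big).
\end{equation}

The output $\hat x_i$ equals $9^{-m}c_i$ plus a nonnegative combination of the stage averages $\bar x_i$. The weights sum to at most one and are the same at all nodes. By \eqref{crudeineq} and the definitions of $\tau$ and $D$,
\begin{equation}\label{spread}
\Big(\frac1{V^2}\sum_{i,j}\norm{\hat x_i-\hat x_j}^2\Big)^{1/2}\le\frac{8\sqrt2\,\tau\ell R}{N}+\frac{2R}{9^m},\qquad
\max_{i,j}\norm{\hat x_i-\hat x_j}\le\frac{8D\ell R}{N}+\frac{2R}{9^m}.
\end{equation}
Since $\sum_ip_i^\star=0$, we have $F(\hat x_j)-F(\xs)=\sum_i\Delta_i(\hat x_j)$. Smoothness, \eqref{coco}, and the Lipschitz bound give
\[
\Delta_i(\hat x_j)\le2\Delta_i(\hat x_i)+L\norm{\hat x_i-\hat x_j}^2+2M\norm{\hat x_i-\hat x_j}.
\]
Average over $i$ and $j$, and use \eqref{Hm}, \eqref{spread}, and $\tau^2\ge2/9$.
\end{proof}

If the $h_i$ include constraints, one can keep $\lambda^0=0$ in every stage. The first inequality of Lemma~\ref{stage} then gives $\Ex\Delta(\hat X)\le8^{-m}\Delta(c_1,\dots,c_V)+\frac87(V\omega+\Psi/N)$. This is the accelerated oracle rate together with the optimally tuned network term.

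\subsection{Strongly Convex Objectives}
Restarting with smaller radii gives linear convergence. Only the sum $F$ has to be strongly convex, and the nodes need not know its modulus.

\begin{corollary}\label{linear}
Let $h_i=0$, let $F/V$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. Suppose that $R$ also bounds every $\norm{\nabla f_i(\xs)}/L$, and let $\epsilon\le R/2$. A deterministic restarted form of Algorithm~\ref{alg2}, whose only parameters are $L$, $R$, and $\epsilon$, reaches $\max_i\norm{\hat x_i-\xs}\le\epsilon$ in
\[
O\big((D+\tau\sqrt\kappa)\log^2(V\kappa)\log(R/\epsilon)\big)
\]
rounds, using one full local gradient per round.
\end{corollary}
\begin{proof}
Treat $f_i$ as a single component, and take $S=N$ and $m=2\log N$. Then $J=N$, $q=1$, and $g^s=\nabla f_i(w^s)$. We may take $G=LR$, so that $\ell=O(\log NV)$ does not depend on $R$. Suppose that $N\ge C\ell(D+\tau\sqrt\kappa)$ for a large absolute constant $C$.

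By Theorem~\ref{acc} and convexity, the mean of the outputs has objective gap at most $V\mu R^2/32$, so it is within $R/4$ of $\xs$. By \eqref{spread}, every output is within $R/4$ of this mean. By \eqref{Hm}, $H_m\le VLR^2/1000$, so Lemma~\ref{stage} shows that the final flow has transport cost at most $DVLR/2$.

Take the outputs as new centers $c_i$ and keep the final flow. The conditions $\norm{c_i-\xs}\le R$ and $\W(\lambda^0)\le DVLR$ then hold again with $R/2$ in place of $R$. Thus $\lceil\log(R/\epsilon)\rceil$ runs of $O(N\log N)$ rounds suffice. Trying $N=16,32,\dots$ from the original data changes the total by a constant factor.
\end{proof}

The case $f_i(x)=\frac12\norm{x-c_i}^2$ is average consensus. Anonymous deterministic nodes that store a constant number of vectors per edge thus compute the average in $O(D\log^2V\log(R/\epsilon))$ rounds. For comparison, the accelerated Metropolis protocol of \cite{olshevsky} has a bound linear in $V$ and needs an estimate of $V$.

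\section{Comparison with Fixed Penalties}\label{comparison}
Theorem~\ref{exact} competes with the upper bound \eqref{bench}. We now show that adaptation also improves the actual convergence, even against penalties designed with full knowledge of the graph.

\begin{proposition}\label{fixed}
Fix any connected graph and any penalties $\rho_e>0$. Let $n=R=1$, $c_i=0$, and $\lambda^0=0$. There is an instance with $W\le1$ on which the exact variant with frozen penalties has $\Delta(\bar X)\ge1/8$ for all $T\le\sqrt V/6$. With the rule \eqref{edge} and $\rho_e^1=V^{-2}$, every instance with $W\le1$ has $\Delta(\bar X)=O(\log V/T)$.
\end{proposition}
\begin{proof}
The second claim follows from Theorem~\ref{exact}. For the first, let $s_i=\sum_{j\in\N_i}\rho_{\{i,j\}}$ and $s=\sum_is_i$.

If $s\ge\sqrt V$, take $F_i(x)=(s_i/s)|x-1|$, with $\xs=1$ and $p^\star=0$. By induction, the multipliers stay zero and every node has $x_i^t=\min\{1,t/s\}$. Hence $\Delta(\bar X)\ge5/6$.

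Otherwise some node has $s_i<1/\sqrt V$. Give it the loss $\frac12(x-1)^2$, and constrain all other nodes to $x=0$. Then $\xs=0$ and $p_i^\star=-1$. Choosing $p_j^\star=1$ at one neighbor and zero elsewhere gives $W=1$. On the edges at $i$ we have $|z_e^{t-1}|\le1$ and $|\lambda_{ij}^{t-1}|\le(t-1)\rho_e$. Therefore $|\nabla Q_i^t|\le s_i(t+2)\le1/2$ on $\B_i=[-2,2]$ for $t\le\sqrt V/6$. It follows that $x_i^t\ge1/2$, and $\Delta(\bar X)=\bar x_i^2/2\ge1/8$.
\end{proof}

Some prior scale such as $R$ is also necessary. Take a path much longer than $T$, with all nodes starting at zero. Give the first node the loss $\frac12(x-1)^2$ and the interior nodes the zero loss. If the last node is unconstrained, then $\xs=1$ and $W=0$. If it is constrained to $x=0$, then $\xs=0$. So $|\xs|\,W=0$ in both cases. The first node cannot tell the two apart in $T$ rounds, and its output $x$ contributes $\frac12(x-1)^2$ or $\frac12x^2$ to $\Delta$. One of these is at least $1/8$. Thus no algorithm without prior information has an error bound that vanishes with $\norm{\xs}W$.

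\section{Conclusions}
Edge weights for decentralized convex optimization need not be designed in advance. One local rule matches, up to logarithms, both the best penalties for the given instance and the accelerated rates of the best mixing matrix. It accommodates private regularizers, variance reduction, and unreliable links.

The nodes still share a round counter and problem constants such as $R$, and the graph is undirected. We do not know which of the logarithmic factors are necessary. The constants have not been optimized, and the method has not been tested numerically. It would also be interesting to find a rule that lowers penalties by itself and so makes the restarts of Sec.~\ref{accsec} unnecessary.

\appendix
\section{Link with ADMM for General Linear Constraints}\label{admm}
Lemma~\ref{one} is not specific to graphs. Consider minimizing $\Phi(x,z)=f(x)+g(z)$ subject to blocks of constraints $d_e(x,z):=A_ex+B_ez-c_e=0$. Let $f$ and $g$ be proper, closed, and convex with bounded domains. Let $(\xs,z^\star,\lambda^\star)$ be a saddle point of the Lagrangian, with optimal value $\Phi^\star$. Let $R_e>0$ bound the diameters of $A_e\dom f$ and $B_e\dom g$.

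Run ADMM from $z^0\in\dom g$ and $\lambda^0=0$. That is, minimize
\[
\Phi+\sum_e\Big[\ip{\lambda_e^{t-1}}{d_e}+\frac{\rho_e^t}{2}\norm{d_e}^2\Big]
\]
first in $x$ and then in $z$. With $d_e^t=d_e(x^t,z^t)$, set $\lambda_e^t=\lambda_e^{t-1}+\rho_e^td_e^t$ and $\rho_e^{t+1}=\max\{\rho_e^t,\norm{\lambda_e^t}/(2R_e)\}$.

\begin{proposition}
Let $\Psi'=2\sum_e\big[R_e^2\rho_e^1+R_e\norm{\lambda_e^\star}\log\big(2+2\norm{\lambda_e^\star}/(R_e\rho_e^1)\big)\big]$. Then
\[
0\le\Phi(\bar x,\bar z)-\Phi^\star+\sum_e\ip{\lambda_e^\star}{d_e(\bar x,\bar z)}\le\frac{\Psi'}{T},\qquad
\norm{d_e(\bar x,\bar z)}\le\frac{2R_e}{T}\log\frac{12\Psi'}{R_e^2\rho_e^1}.
\]
\end{proposition}
\begin{proof}
Put $y_e^t=B_e(z^t-z^\star)$ and $s_e^t=y_e^t-y_e^{t-1}$. The optimality conditions are $-\sum_eA_e^\top(\lambda_e^t-\rho_e^ts_e^t)\in\partial f(x^t)$ and $-\sum_eB_e^\top\lambda_e^t\in\partial g(z^t)$. They give
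\begin{align*}
\Phi(x^t,z^t)-\Phi^\star&\le\sum_e\big[-\ip{\lambda_e^t}{d_e^t}+\rho_e^t\ip{s_e^t}{d_e^t-y_e^t}\big]\\
&=\sum_e\Big[\frac{\norm{\lambda_e^{t-1}}^2-\norm{\lambda_e^t}^2}{2\rho_e^t}+\frac{\rho_e^t}{2}\big(\norm{y_e^{t-1}}^2-\norm{y_e^t}^2-\norm{d_e^t-s_e^t}^2\big)\Big].
\end{align*}
Here $\norm{y_e^t}\le R_e$ and $\norm{d_e^t}\le2R_e$. By Lemma~\ref{one} with $r=2R_e$, the sum over $t$ is at most $\sum_eR_e^2(2\rho_e^1-\frac32\rho_e^{T+1})$. Add $\sum_e\ip{\lambda_e^\star}{\sum_td_e^t}$, bound it by \eqref{oneineq}, and use $\log y\le2y/3$ at $y=R_e\rho_e^{T+1}/\norm{\lambda_e^\star}$ for the blocks with $\lambda_e^\star\ne0$. By convexity, $T$ times the Lagrangian gap is at most $\Psi'-\frac16\sum_eR_e^2\rho_e^{T+1}$. The gap is nonnegative by the saddle-point property, so $\rho_e^{T+1}\le6\Psi'/R_e^2$. The residual bound now follows from \eqref{oneineq}.
\end{proof}

\end{document}
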